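# Every Local Minimum of a Balanced Bilevel Relaxation Nearly Recovers the Group Lasso Structure from Short Gaussian Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The groups of the Group Lasso can be learned by minimizing a validation error over a continuous relaxation of the set of partitions. This bilevel problem is nonconvex, and existing guarantees do not relate the points reached by descent methods to the true groups. We give a relaxation for which every local minimum is close to the true partition. It uses square-root weights with a small floor, a large constant number of equally loaded candidate groups, and an entropy penalty.

We consider $T$ Gaussian regression tasks with $P$ features, $N$ training and $N$ validation samples each, and a bounded number of planted groups of size proportional to $P$. Suppose that $K\le N\le P/K$ and $K(P^2/N^2+P^3/N^4)\le T\le e^{\sqrt P}$ for a large constant $K$. Then, with high probability, every second-order stationary point of the empirical objective groups correctly all but a prescribed small fraction of the features. The regularization need not be weak, and in the worst case no method succeeds with a smaller order of tasks. Under the same assumptions, entropic hypergradient descent finds the groups to this accuracy from almost every starting point.

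## 1 Introduction

In many regression problems the coefficients switch on and off in blocks. Given $y\in\mathbb R^N$, $X\in\mathbb R^{N\times P}$ and a partition $\mathcal G_1,\dots,\mathcal G_G$ of the features, the Group Lasso [18] exploits this by solving

$$\min_{w\in\mathbb R^P}\ \frac12\|y-Xw\|^2+\lambda\sum_{g=1}^G\sqrt{|\mathcal G_g|/P}\;\|w_{\mathcal G_g}\|. \tag{1}$$

The partition is an input of (1), and it is often unavailable.

Frecon, Salzo and Pontil [3] proposed to learn it from many tasks. They replace the partition by a fractional assignment matrix and run gradient descent on the validation error of the resulting estimators. In their experiments the planted groups come out, even when their number is overestimated. Their theory covers the approximation of the lower level problem and convergence to stationarity. It leaves open whether local descent on a validation error can be trusted to find the groups. We show that it can, for a modified relaxation and a Gaussian model with few samples per task.

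**Related works.** The computation of hypergradients through nonsmooth lower level problems is studied in [11, 2, 5]. Generalization bounds for tuning the weights of given groups appear in [7], and a Bayesian approach to learning group structure in [16]. These works do not locate the local minima of the validation error.

The closest recovery guarantee we know is due to Ramesh, Murthy and Tyagi [13]. For noiseless sub-Gaussian tasks with one active group each, their dedicated spectral method uses $\tilde O(P^4/N^4)$ tasks. The rate $P^2/N^2$ already arises for a single support [14].

Our analysis also draws on clustering. The splitting of duplicate centers at low temperature is the principle of deterministic annealing [15], and balanced entropic assignments are used in [4]. Local minima of $k$-means and of its transport variants are studied in [12, 9, 10]. In those works the objective is an explicit function of observed points. Here it is defined implicitly, through $T$ regularized regression problems.

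**Contributions and outline.** The main result, Theorem 2.1, describes all second-order stationary points of an empirical bilevel objective for learning groups. To our knowledge it is the first result of this kind. It rests on Theorem 2.2, which identifies the validation error and its derivatives with an explicit clustering functional, uniformly over the feasible set. Both are stated in Section 2, for a bounded number of large groups and short Gaussian tasks. Section 3 derives guarantees for two descent methods. Section 4 shows that the condition on $T$ cannot be weakened in order, and Section 5 discusses limitations. Proofs are in the supplementary material.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest modulus of an entry. The entrywise product is $\odot$, and $w^2=w\odot w$. The average of $a_1,\dots,a_P$ is $\langle a\rangle$. The indicator of $\mathcal G_g$ is $\mathbb 1_g$, the group of feature $p$ is $g(p)$, and $\theta_l$ is the $l$-th column of $\theta$. We set

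$$\eta=\frac NP,\qquad T_*=\frac{P^2}{N^2}+\frac{P^3}{N^4}.$$

## 2 A Bilevel Problem and Its Landscape

### 2.1 Planted Model

**Assumption 2.1** (Gaussian Tasks). *Let $\pi_0,\Delta,\sigma>0$. The features are partitioned into $G\ge2$ groups of size at least $\pi_0P$. The $T$ tasks are independent copies of the following experiment.*

1. *Draw group variances $s\in[0,1]^G$ from a law such that $\mathbb E(s_g-s_h)^2\ge\Delta$ for all $g\ne h$.*
2. *Given $s$, draw independent coefficients $w^*_p\sim\mathcal N(0,s_{g(p)})$.*
3. *Independently, draw $X,X'\in\mathbb R^{N\times P}$ with i.i.d. $\mathcal N(0,1/P)$ entries and standard Gaussian vectors $n,n'$. Observe the training set $(X,y)$ and the validation set $(X',y')$, where $y=Xw^*+\sigma n$ and $y'=X'w^*+\sigma n'$.*

Group-sparse tasks correspond to $s\in\{0,1\}^G$. The groups may differ in size and frequency, and their activations may be dependent. We also view $s$ as the vector $(s_{g(p)})_p\in\mathbb R^P$.

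### 2.2 Relaxed Problem

**Problem 2.1** (Balanced Bilevel Problem). *Let $\lambda,\nu\in(0,1)$, $\epsilon,\tau>0$ and $L\in\mathbb N$. Put $\psi(t)=\sqrt{(1-\nu)t+\nu/L}$ and*

$$\Theta=\Big\{\theta\in[0,1]^{P\times L}\ \Big|\ \theta\mathbb 1=\mathbb 1,\ \ \theta^\top\mathbb 1=\tfrac PL\mathbb 1\Big\}.$$

*Minimize over $\Theta$ the function $\mathcal J=\eta^{-2}\mathcal U+\tau\mathcal E$, where*

$$\mathcal U(\theta)=\frac1{2TN}\sum_{t=1}^T\|y'_t-X'_t\hat w_t(\theta)\|^2,\qquad \mathcal E(\theta)=\frac1P\sum_{p,l}\theta_{pl}\log(L\theta_{pl}),$$

$$\hat w_t(\theta)=\operatorname*{argmin}_{w\in\mathbb R^P}\ \frac12\|y_t-X_tw\|^2+\frac\epsilon2\|w\|^2+\frac{\lambda\|y_t\|}{\sqrt L}\sum_{l=1}^L\|\psi(\theta_l)\odot w\|. \tag{2}$$

The factor $\|y_t\|$ standardizes the responses. At the uniform matrix $\theta^0=\mathbb 1\mathbb 1^\top/L$, the solution of (2) vanishes once $\lambda\ge\|X_t^\top y_t\|/\|y_t\|$. This threshold is close to one when $N\ll P$, so $(0,1)$ is the natural range of $\lambda$.

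**Remark 2.1.** Apart from this scaling, Problem 2.1 differs from the relaxation tested in [3] in four ways: the square root, the floor $\nu$, the column constraint and the entropy. Square-root weights belong to the general family defined in [3], but the experiments there use $\psi=\mathrm{Id}$. With that choice the unrolled objective is even in each $\theta_{pl}$. At a partition, its derivative with respect to every zero entry therefore vanishes, and cannot indicate where a misplaced feature belongs.

We call $\theta^*$ a *planted matrix* if there is a surjection $\hat g:\{1,\dots,L\}\to\{1,\dots,G\}$ such that each row $p$ of $\theta^*$ is the uniform distribution on $\hat g^{-1}(g(p))$. If every group receives a number of columns proportional to its size and $\nu\to0$, the last term of (2) at $\theta^*$ becomes $\|y_t\|$ times the penalty in (1).

**Definition 2.1** (Second-Order Stationarity). A matrix $\theta\in\Theta$ with positive entries is *$\xi$-stationary* if

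- $\mathcal J'(\theta)[\theta'-\theta]\ge-\xi$ for all $\theta'\in\Theta$, and
- $\mathcal J''(\theta)[d,d]\ge-\xi$ whenever $\theta\pm d\in\Theta$.

The entropy has infinite slope at zero. Hence, when $\mathcal U$ is smooth, every local minimizer of $\mathcal J$ has positive entries and is $0$-stationary.

**Theorem 2.1** (Absence of Spurious Minima). *Under Assumption 2.1, there is a constant $C_0$, depending only on $(\pi_0,\Delta,\sigma,\lambda,\epsilon,\nu)$, with the following property. For every $\tau\in(0,1/C_0]$, $L\ge\tau^{-2G}$ and $\delta\in(0,1)$, there is $K$, depending only on these nine parameters, such that if*

$$K\le N\le P/K,\qquad KT_*\le T\le e^{\sqrt P}, \tag{3}$$

*then the following holds with probability at least $1-\delta$. The function $\mathcal U$ is analytic on $\Theta$, and for every $(1/K)$-stationary point $\theta$ there is a planted matrix $\theta^*$ with*

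$$\frac1P\sum_{p,l}|\theta_{pl}-\theta^*_{pl}|\le C_0\sqrt\tau. \tag{4}$$

*In particular, (4) holds for every local minimizer of Problem 2.1.*

**Remark 2.2** (Rounding). Declare $p$ and $q$ to be in the same group when $\sum_l|\theta_{pl}-\theta_{ql}|<1$. Any two rows of $\theta^*$ are at distance $0$ or $2$. By (4), the rule is correct on all pairs outside a set of at most $2C_0\sqrt\tau P$ features. Only an upper bound on $G$ is needed to choose $L$.

### 2.3 Limit Problem

Theorem 2.1 comes from an explicit description of the validation error. Define

$$r_0=\frac{1-\lambda}{1+\epsilon},\qquad\gamma_0=\frac{\lambda(1+\epsilon)}{\lambda+\epsilon},\qquad\gamma=(1-\nu)^2\gamma_0\in(0,1).$$

Choose $v_1,\dots,v_G\in\mathbb R^G$ with

$$v_g^\top v_h=r_0\gamma\;\mathbb E\,\frac{(s_g-\langle s\rangle)(s_h-\langle s\rangle)}{\langle s\rangle+\sigma^2}. \tag{5}$$

Let $\mathbb E_\theta$ denote the average over pairs $(p,l)$ with weights $\theta_{pl}/P$, and set

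$$\mathcal H(\theta)=\max_{z_1,\dots,z_L\in\mathbb R^G}\mathbb E_\theta\Big[v_{g(p)}^\top z_l-\frac12\|z_l\|^2+\frac\gamma2\|\bar z_p\|^2\Big],\qquad\bar z_p=\sum_l\theta_{pl}z_l. \tag{6}$$

Without the last term, maximizing $\mathcal H$ is balanced $k$-means on the points $v_{g(p)}$. The last term accounts for the feedback between the shrinkage of a feature and the norms of the groups containing it.

**Theorem 2.2** (Uniform Description of the Validation Error). *Under Assumption 2.1, for every $L$ and $\xi,\delta>0$ there is $K$, independent of $N,P,T$, such that under (3) the following holds with probability at least $1-\delta$. The function $\mathcal U$ is analytic on $\Theta$, and $\mathcal R=\eta^{-2}(\mathcal U-\mathcal U(\theta^0))+\mathcal H$ satisfies*

$$|\mathcal R^{(j)}(\theta)[d,\dots,d]|\le\xi\|d\|_\infty^j\qquad(j=0,1,2,3)$$

*for all $\theta\in\Theta$ and all $d$ with zero row and column sums.*

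The feasible set has dimension of order $P$. Nevertheless, when $N$ is proportional to $P$, a bounded number of tasks suffices for this uniform statement.

## 3 Algorithmic Solution

The results of this section hold under the assumptions of Theorem 2.1 and use exact derivatives of $\mathcal U$. Constants may depend on all parameters except $N$, $P$ and $T$.

### 3.1 Hypergradient Descent

Consider hypergradient descent with entropic projections:

$$\theta^{(k+1)}=\operatorname*{argmin}_{\theta\in\Theta}\ \varsigma\,\mathcal J'(\theta^{(k)})[\theta-\theta^{(k)}]+\frac1P\sum_{p,l}\theta_{pl}\log\frac{\theta_{pl}}{\theta^{(k)}_{pl}}. \tag{7}$$

Each step is a multiplicative update followed by a scaling of the rows and columns.

**Theorem 3.1** (Global Convergence). *There is $c>0$ such that, with probability at least $1-\delta$, the following holds. For every step-size $0<\varsigma\le c/P$ and Lebesgue-almost every $\theta^{(0)}\in\Theta$, the iterates (7) converge to a point satisfying (4).*

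### 3.2 Bounding the Number of Iterations

Theorem 3.1 gives no rate. Algorithm 1 in Section B obtains one by also using directions of negative curvature, in the manner of [6].

**Theorem 3.2** (Polynomial Iteration Count). *With probability at least $1-\delta$, Algorithm 1 stops after $O(P^3)$ evaluations of $\mathcal J'$ and $\mathcal J''$ at a point satisfying (4).*

**Corollary 3.1** (Exact Recovery). *Suppose also that $4C_0\sqrt\tau+\delta\le\pi_0^2/6$. Run Algorithm 1 on $\lceil54\log P\rceil$ independent batches of $T$ tasks, relabeling the features uniformly at random each time. A majority vote of the rules of Remark 2.2 returns the exact partition with probability at least $1-1/P$.*

## 4 Necessary Number of Tasks

Up to a constant factor, and in the worst case over the model, the conclusion of Theorem 2.1 holds as soon as the groups can be learned at all.

**Proposition 4.1** (Lower Bound). *Let $N\le P$, let there be two groups of equal size, and let $s$ be uniform on $\{(1,0),(0,1)\}$. For any procedure deciding which pairs of features share a group, there is a partition on which the expected fraction of wrong decisions is at least $\frac12-\frac1P-C\sqrt{T/T_*}$. Here $C$ depends only on $\sigma$.*

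## 5 Conclusion

For short Gaussian tasks with boundedly many large groups, a balanced and overparameterized relaxation has no local minimum far from the planted partition. Local descent on the validation error therefore finds the groups.

The result concerns Problem 2.1, not the relaxation with $\psi=\mathrm{Id}$. Our bound on $L$ is exponential in $G$, and the constants are not optimized. Because of the floor, the solutions of (2) are not exactly group-sparse, so the learned partition is meant to be used afterwards in (1). A growing number of groups, overlapping groups and correlated designs are not covered.

# Supplementary Material

Section A proves the results of Sections 2 and 4, and Section B those of Section 3. Unless stated otherwise, $c$, $C$ and $O(\cdot)$ depend only on $(\pi_0,\Delta,\sigma,\lambda,\epsilon,\nu)$ and $L$. Note that $G\le1/\pi_0$. We use Bernstein's inequality and Gaussian and spherical concentration in their standard forms [17].

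## A Proofs

### A.1 Sensitivity of the Lower Level Problem

Let $\mathcal V$ be the space of real $P\times L$ matrices with zero row and column sums. We parametrize $\theta$ by

$$D=(1-\nu)(L\theta-\mathbb 1\mathbb 1^\top)\in\mathcal V.$$

Let $\mathcal D_0$ be the image of $\Theta$, and let $\mathcal D_\rho$ be its open $\rho$-neighborhood in $\mathcal V+i\mathcal V$ for the norm $\|\cdot\|_\infty$. These sets are convex and have diameter $O(1)$. We use complex $D$ so that Cauchy's estimates turn bounds on values into bounds on derivatives. Transposes are never conjugated.

Call a task *regular* if $y\neq0$ and $\|XX^\top-I\|\le(1-\lambda)/2$. Fix such a task and put $\hat y=y/\|y\|$. Then $x(D)=\hat w(\theta)/\|y\|$ minimizes

$$\frac12\|\hat y-Xx\|^2+\frac\epsilon2\|x\|^2+\frac\lambda L\sum_l\sqrt{(\mathbb 1+D_l)^\top x^2}.$$

By concavity of the square root, the last term is a norm bounded by $\lambda\|x\|$. The optimality condition thus gives

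$$(2+\epsilon)\|x(D)\|\ge\|X^\top\hat y\|-\lambda\ge(1-\lambda)/2.$$

Comparison with $x=0$ gives $\|x(D)\|\le\epsilon^{-1/2}$. Define

$$x_0=x(0),\qquad\omega=x_0/\|x_0\|,\qquad Z(D)=x(D)-x_0,\qquad\beta(D)=D^\top\omega^2.$$

Errors are measured by

$$f(a)=\|X\operatorname{diag}(a)X^\top-\langle a\rangle I\|,\qquad e(D)=\max_{g,l,m}\big\{f(\mathbb 1_g),\,f(\mathbb 1_g\odot D_l),\,f(D_l\odot D_m)\big\}.$$

Finally, let $\Gamma=D^\top D/(PL)$. The row and column sums of $L\theta$ give $\|L\theta\|\le\sqrt{PL}$, and $L\theta-\mathbb 1\mathbb 1^\top=L\theta(I-\mathbb 1\mathbb 1^\top/L)$. Hence $\|\Gamma\|\le1$ on $\mathcal D_\nu$.

**Lemma A.1.** *There is a constant $\rho\in(0,\nu/2)$ such that, for every regular task, $Z$ extends holomorphically to $\mathcal D_{2\rho}$ and the following hold.*

*(i) We have $\omega=X^\top(\hat y+O(f(\mathbb 1)))$. Consequently, when $\|a\|_\infty=O(1)$,*

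$$a^\top\omega^2=\langle a\rangle+O(f(a)+f(\mathbb 1)),\qquad X(a\odot\omega)=\langle a\rangle\hat y+O(f(a)+f(\mathbb 1)).$$

*(ii) We have $\|Z(D)\|\le C\|\beta(D)\|$ on $\mathcal D_{2\rho}$. For $D,D'\in\mathcal D_\rho$,*

$$\|Z(D)-Z(D')\|\le C\|\beta(D-D')\|+C\|D-D'\|_\infty\|\beta(D)\|.$$

*(iii) For $D\in\mathcal D_\rho$ and $\varphi=\frac12r_0\gamma_0(I-\gamma_0\Gamma)^{-1}\beta(D)$,*

$$Z(D)=\tfrac1L\,\omega\odot D\varphi+O\big(e(D)\|\beta(D)\|\big).$$

*Proof.* (i) Put $k=\lambda/\|x_0\|$. Optimality gives

$$x_0=X^\top(XX^\top+(\epsilon+k)I)^{-1}\hat y=\frac{X^\top(\hat y+O(f(\mathbb 1)))}{1+\epsilon+k}.$$

Taking norms, $(1+\epsilon)\|x_0\|+\lambda=1+O(f(\mathbb 1))$. This proves (i). It also shows that $k=k_0+O(f(\mathbb 1))$ with $k_0=\lambda/r_0$. We record the identities

$$\frac{k_0}{\epsilon+k_0}=\gamma_0,\qquad\frac\lambda{\epsilon+k_0}=r_0\gamma_0.$$

*Extension.* The optimality condition reads $F(x,D)=0$, where

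$$F(x,D)=(X^\top X+\epsilon I)x-X^\top\hat y+\frac\lambda L\sum_l\frac{(\mathbb 1+D_l)\odot x}{\sqrt{(\mathbb 1+D_l)^\top x^2}}.$$

Let $D^\circ\in\mathcal D_0$ and $x^\circ=x(D^\circ)$. At this point the radicands are at least $\nu\|x^\circ\|^2\ge c$. So $F$ is holomorphic and bounded by $C$ on $\{\|x-x^\circ\|<c,\ \|D-D^\circ\|_\infty<c\}$. Moreover $H^\circ=\partial_xF(x^\circ,D^\circ)\succeq\epsilon I$.

By Cauchy's estimates, $\|\partial_xF-H^\circ\|\le\epsilon/2$ on a smaller neighborhood of constant radius $\rho_1$. If $\rho$ is a small constant and $\|D-D^\circ\|_\infty<2\rho$, the map $x\mapsto x-(H^\circ)^{-1}F(x,D)$ is therefore a $\frac12$-contraction of the ball $\|x-x^\circ\|\le\rho_1$. Its fixed point is holomorphic in $D$, and for real $D$ it is the unique minimizer. By the identity theorem, these local extensions agree on overlaps.

(ii) Since $\sum_lD_l=0$ and $\sum_l\beta_l=0$, for $\|\beta\|\le1/2$ we have

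$$F(x_0,D)=\frac\lambda L\sum_l\big((1+\beta_l)^{-1/2}-1\big)(\mathbb 1+D_l)\odot\omega=-\frac\lambda{2L}\,\omega\odot D\beta+O(\|\beta\|^2). \tag{8}$$

Suppose that $\|\beta(D)\|\le c_1$, for a small constant $c_1$. Strong convexity and (8) at $D^\circ$ give

$$\|x^\circ-x_0\|\le C\|\beta(D^\circ)\|\le C(c_1+\rho).$$

After decreasing $c_1$ and $\rho$, the point $x_0$ lies in the ball above. The contraction property gives $\|Z(D)\|\le2\|F(x_0,D)\|/\epsilon\le C\|\beta(D)\|$. If $\|\beta(D)\|>c_1$, the same bound holds because $Z$ is bounded.

For $D\in\mathcal D_\rho$ and $\|d\|_\infty=1$, Cauchy's estimate now gives $\|Z'(D)[d]\|\le C(\|\beta(D)\|+\|\beta(d)\|)$. Integration along a segment completes (ii).

(iii) By (i), $\|\beta(D)\|\le Ce(D)$, so the claim is trivial if $\|\beta(D)\|>c_1$. Otherwise $H=\partial_xF(x_0,D)$ satisfies $\|H^{-1}\|\le2/\epsilon$. By (8), (ii) and Taylor's formula,

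$$HZ=\frac\lambda{2L}\,\omega\odot D\beta+O(\|\beta\|^2).$$

Direct differentiation, using $\sum_lD_l=0$, gives

$$H=X^\top X+(\epsilon+k)I-k\omega\omega^\top-\frac kL\sum_l(D_l\odot\omega)(D_l\odot\omega)^\top+O(\|\beta\|).$$

By (i), both $X(D_l\odot\omega)$ and $\omega^\top(D_l\odot\omega)$ are $O(e(D))$. Also $(D_l\odot D_m)^\top\omega^2=L\Gamma_{lm}+O(e(D))$. Hence

$$H(\omega\odot D\varphi)=\omega\odot D\big((\epsilon+k_0)I-k_0\Gamma\big)\varphi+O(e\|\beta\|)=\frac\lambda2\,\omega\odot D\beta+O(e\|\beta\|).$$

Dividing by $L$, subtracting and applying $H^{-1}$ proves (iii). $\square$

### A.2 Proof of Theorem 2.2

Put $\kappa^2=\eta^2+1/P$, so that $T_*=\kappa^2/\eta^4$. We take $K$ large throughout.

For real $a$ with $\|a\|_\infty\le1$ and for $x\geq 0$, Bernstein's inequality and a $\frac14$-net of the unit sphere of $\mathbb R^N$ give

$$\mathbb P\Big(f(a)>C\sqrt{\tfrac{N+x}P}+C\tfrac{N+x}P\Big)\le2e^{-x}. \tag{9}$$

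Thus all tasks are regular with probability at least $1-2Te^{-cP}$. From now on, each summand indexed by a task is implicitly multiplied by the indicator that this task is regular. This preserves independence.

**Step 1: decomposition.** For one task, let

$$d_0=\hat w(\theta^0)-w^*,\qquad r'=X'd_0-\sigma n',\qquad\chi=\frac{\|r'\|^2}{\|d_0\|^2/P+\sigma^2}.$$

Then $\chi$ is chi-squared with $N$ degrees of freedom and independent of $(s,w^*,X,y)$. Define

$$W=1+\frac\chi N+\frac{\|y\|^2}N+\frac{\|w^*\|^2}P,$$

$$m=\mathbb E[w^*\mid s,X,y]=\operatorname{diag}(s)X^\top\big(X\operatorname{diag}(s)X^\top+\sigma^2I\big)^{-1}y.$$

Gaussian conditioning gives

$$X'^\top r'=\frac\chi P\big(\hat w(\theta^0)-m\big)+\zeta_1+\zeta_2,\qquad\zeta_1=\frac\chi P(m-w^*),$$

with the following properties.

- Given $(s,X,y,\chi)$, the vector $\zeta_1$ is centered Gaussian with covariance at most $(\chi/P)^2I$.
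- Given $(s,w^*,X,y,r')$, the vector $\zeta_2$ is centered Gaussian with covariance at most $(\|r'\|^2/P)I$.

Both covariances are at most $C\eta W^2I$. Expanding the square shows that $\mathcal U-\mathcal U(\theta^0)=A_0+A_1+A_2+A_3$, where

$$A_0=\frac\eta T\sum_t\frac{\chi_t\|y_t\|^2}{N^2}\Big(x_{0,t}-\frac{m_t}{\|y_t\|}\Big)^{\!\top}Z_t,$$

$$A_j=\frac1{TN}\sum_t\|y_t\|\,\zeta_{j,t}^\top Z_t\quad(j=1,2),\qquad A_3=\frac1{2TN}\sum_t\|y_t\|^2(X_t'Z_t)^\top X_t'Z_t.$$

These functions are holomorphic on $\mathcal D_\rho$. All suprema below are over this set.

**Step 2: two uniform bounds.** Define, with maxima over real vectors,

$$S^2=\max_{\|a\|_\infty\le1}\sum_tW_t^4\big(a^\top\omega_t^2-\langle a\rangle\big)^2,\qquad S_1^2=\max_{\|a\|_\infty\le1}\sum_tf_t(a)^2.$$

We claim that

$$\mathbb E\max_tW_t^4\le CT\kappa^2,\qquad\mathbb ES^2\le CT\kappa^2,\qquad\mathbb ES_1^2\le CT\eta. \tag{10}$$

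Given $w^*$, the vector $y$ is $\mathcal N(0,(\|w^*\|^2/P+\sigma^2)I)$. Chi-squared tails give $W\le C(1+x/N)^2$ with probability at least $1-3e^{-x}$. Hence $\mathbb E\max_tW_t^4\le C(1+N^{-1}\log T)^8$. Now

$$T\kappa^2=\frac T{T_*}\Big(1+\frac P{N^2}\Big)^2\ge1+\frac P{N^2},$$

so $T\le PT\kappa^2\le N^2(T\kappa^2)^2$. Thus $N^{-1}\log T\le1+2\log(T\kappa^2)$, which proves the first bound.

By convexity, the maxima defining $S$ and $S_1$ are attained on $\{\pm1\}^P$. We use the following fact. Suppose that for each sign vector $a$ the variables $Y_t(a)$ are independent and satisfy $\mathbb P(Y_t(a)>\mu_t+Cx/P)\le2e^{-x}$ for all $x\ge0$. Then, for fixed weights $q_t\ge0$,

$$\mathbb E\max_a\sum_tq_tY_t(a)\le\sum_tq_t\Big(\mu_t+\frac{C'}P\Big)+C'\max_tq_t. \tag{11}$$

Indeed, $\tilde Y_t=P(Y_t-\mu_t)_+/C$ satisfies $\mathbb Ee^{u\tilde Y_t/2}\le3^u$ for $u\in[0,1]$. Apply this with $u=q_t/\max q$, bound the maximum of the exponentials by their sum over the $2^P$ sign vectors, and take logarithms.

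On regular tasks $f(a)\le3$. So (9) allows us to apply (11) to $f_t(a)^2$ with $\mu_t=C\eta$. Since $T\eta\ge1$, this bounds $S_1$.

For $S$, let $u=w^*/\|w^*\|$, or a fixed unit vector if $w^*=0$, and let $\alpha=u^\top\omega$. Rotations fixing $u$ preserve the conditional law of the training data and rotate $\omega$. Given $(s,w^*,y,XX^\top,\alpha,\chi)$, we therefore have

$$\omega=\alpha u+\sqrt{1-\alpha^2}\,\omega_\perp,$$

with $\omega_\perp$ uniform on the unit sphere of $u^\perp$. The conditional mean of $\omega^2$ is

$$(\alpha^2-\alpha')u^2+\alpha'\mathbb 1,\qquad\alpha'=\frac{1-\alpha^2}{P-1}. \tag{12}$$

Thus $a^\top\omega^2-\langle a\rangle$ has conditional mean $O(\alpha^2+1/P)$. It is also a $2$-Lipschitz function of $\omega_\perp$. By spherical concentration, (11) applies conditionally to its square, with $\mu_t=C(\alpha_t^4+1/P)$ and $q_t=W_t^4$. Lemma A.1(i) gives $|\alpha|\le C\|Xu\|$, so $\mathbb EW^4\alpha^4\le C\eta^2$. This proves (10).

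**Step 3: the noise terms.** Let $B(D)$ be a continuous centered Gaussian process on $\mathcal D_\rho$, with values in a Euclidean space and $B(0)=0$. Suppose that the covariance of $B(D)-B(D')$ has trace at most $a_1^2\|D-D'\|_\infty^2$ and norm at most $a_2^2\|D-D'\|_\infty^2$. Then

$$\big(\mathbb E\sup\|B\|^2\big)^{1/2}\le C(a_1+\sqrt P\,a_2). \tag{13}$$

This is the usual chaining argument. The set $\mathcal D_\rho$ has $2^{-j}$-nets of cardinality at most $e^{CP(j+1)}$. By Gaussian concentration, the largest link at level $j$ has $L^2$ norm at most $C2^{-j}(a_1+a_2\sqrt{P(j+1)})$. Summing over $j$ gives (13).

By Lemma A.1(ii), and because the columns of $D$ have mean zero,

$$\sum_tW_t^4\|Z_t(D)-Z_t(D')\|^2\le CS^2\|D-D'\|_\infty^2,\qquad\|Z_t(D)-Z_t(D')\|\le C\|D-D'\|_\infty.$$

Under the respective conditionings of Step 1, the best constants for $A_1$ and $A_2$ therefore satisfy $a_1,a_2\le CS/(T\sqrt P)$. By (13) and (10),

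$$\mathbb E\sup(|A_1|+|A_2|)\le C\kappa/\sqrt T.$$

For $A_3$, condition on the training data and take $B=(\|y_t\|X_t'Z_t/\sqrt N)_t$. Its best constants satisfy $a_1^2\le C\eta S^2$ and $a_2^2\le C\max_tW_t/P$. Since $|A_3|\le\|B\|^2/T$ and $\mathbb E\max_tW_t\le C\kappa\sqrt T$,

$$\mathbb E\sup|A_3|\le C\big(\eta\kappa^2+\kappa/\sqrt T\big).$$

**Step 4: the main term.** By Lemma A.1(i),

$$\frac m{\|y\|}=\frac{s\odot\omega}{\langle s\rangle+\sigma^2}+O(e(D)).$$

Also $x_0^\top(\omega\odot D\varphi)=O(\|\beta\|^2)$. Lemma A.1(iii), followed by (i) with $a=s\odot D_l$, gives

$$\Big(x_0-\frac m{\|y\|}\Big)^{\!\top}Z=-\frac{s^\top D\varphi}{PL(\langle s\rangle+\sigma^2)}+O(e(D)\|\beta(D)\|).$$

By the Cauchy–Schwarz inequality, the remainders contribute at most $C\eta SS_1/T$ to $A_0$, uniformly in $D$. This has expectation at most $C\eta^{3/2}\kappa$. The rest of $A_0$ equals

$$-\frac{\eta r_0\gamma_0}{2L}\sum_g\frac{\mathbb 1_g^\top D}P(I-\gamma_0\Gamma)^{-1}D^\top Q_g,\qquad Q_g=\frac1T\sum_t\frac{\chi_t\|y_t\|^2}{N^2}\,\frac{s_{t,g}}{\langle s_t\rangle+\sigma^2}\,\omega_t^2. \tag{14}$$

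Uniformly in $D$, expression (14) is $C\eta$-Lipschitz in $Q_g$ for the $\ell_1$ norm. It is unchanged when a multiple of $\mathbb 1$ is added to $Q_g$.

The model is invariant under rotations within each group, so $\mathbb EW^4\omega_p^4\le C/P^2$. Bounding the variance of each coordinate gives

$$\mathbb E\|Q_g-\mathbb EQ_g\|_1\le C/\sqrt T.$$

It remains to compute $\mathbb EQ_g$. By Lemma A.1(i),

$$\mathbf 1_{\rm regular}\,\|y\|^2\alpha^2=(y^\top Xu)^2+O\big(f(\mathbb 1)\|Xu\|^2\|y\|^2\big).$$

This also holds on irregular tasks, where $f(\mathbb 1)\ge c$. A Gaussian moment computation gives

$$\frac1N\,\mathbb E[(y^\top Xu)^2\mid s,w^*]=\frac{(N+2)\|w^*\|^2}{P^2}+\frac{\sigma^2}P.$$

By (9) and Hölder's inequality, the remainder divided by $N$ has conditional mean $O(\eta^{3/2}(1+\|w^*\|^2/P))$. Now use (12), $\mathbb E\chi=N$ and $\mathbb E[\|w^*\|^2u^2\mid s]=s$. Up to a multiple of $\mathbb 1$ and an $\ell_1$ error $O(\eta^{3/2}+1/P)$, we obtain

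$$\mathbb EQ_g=\frac\eta P\,\mathbb E\,\frac{s_g\,s}{\langle s\rangle+\sigma^2}.$$

Substituting this value in (14) yields $-\eta^2\tilde{\mathcal H}(D)$, where

$$\tilde{\mathcal H}(D)=\frac{r_0\gamma_0}{2LP^2}\,\mathbb E\,\frac{s^\top D(I-\gamma_0\Gamma)^{-1}D^\top s}{\langle s\rangle+\sigma^2}. \tag{15}$$

This function is holomorphic and bounded by $C$ on $\mathcal D_\rho$.

**Step 5: conclusion.** For $\theta\in\Theta$, put $\theta^\dagger=(L/P)\theta^\top$. Then $D^\top s/P=(1-\nu)\theta^\dagger(s-\langle s\rangle\mathbb 1)$. On vectors with zero sum, $\gamma_0\Gamma$ coincides with $\gamma\theta^\dagger\theta$. Let $V$ be the matrix with rows $v_{g(p)}^\top$. Solving the strictly concave quadratic problem (6) gives

$$\mathcal H(\theta)=\frac1{2L}\operatorname{tr}\big[(\theta^\dagger V)^\top(I-\gamma\theta^\dagger\theta)^{-1}\theta^\dagger V\big].$$

By (5), this equals $\tilde{\mathcal H}(D)$.

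Collecting the errors and using $\kappa^2/\eta=\eta+1/N$, we obtain

$$\mathbb E\sup\Big|\eta^{-2}\sum_{j=0}^3A_j+\tilde{\mathcal H}\Big|\le C\Big(\sqrt{\eta+1/N}+\sqrt{T_*/T}\Big)\le\frac C{\sqrt K}.$$

Under (3) we have $P\ge K^2$, so the probability of an irregular task tends to zero as $K$ grows. Markov's inequality and Cauchy's estimates complete the proof. $\square$

### A.3 Proof of Theorem 2.1

In this subsection, constants do not depend on $L$ or $\tau$. Apply Theorem 2.2 with $\xi=\tau^3/(2L)$, and take $K\ge1/\xi$. The directions in Definition 2.1 have entries bounded by one. So every $(1/K)$-stationary point $\theta$ of $\mathcal J$ is $2\xi$-stationary for $\tau\mathcal E-\mathcal H$. Write $b_l=L\theta_l$, so that $\langle b_l\rangle=1$.

**Step 1: freezing the feedback.** Let $z$ attain the maximum in (6), and put $\tilde v_p=v_{g(p)}+\gamma\bar z_p$. Optimality in $z$ reads

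$$z_l=\langle b_l\tilde v\rangle=\mathbb E_\theta[\tilde v_p\mid l].$$

It follows that all $\tilde v_p$ and $z_l$ have norm at most $\max_g\|v_g\|/(1-\gamma)$. Fix a constant $M\ge1$ which is at least twice this bound.

In (6) at another point $\theta'$, bound the last square from below by its tangent at $\bar z_p$, and maximize over the centers. This gives

$$\mathcal H(\theta')\ge\mathcal K(\theta'):=\frac1{2L}\sum_l\|\langle b_l'\tilde v\rangle\|^2-\frac\gamma2\big\langle\|\bar z\|^2\big\rangle,$$

with equality at $\theta'=\theta$. Since $\theta$ is in the relative interior of $\Theta$, we have $\mathcal H'(\theta)=\mathcal K'(\theta)$ and $\mathcal H''(\theta)\succeq\mathcal K''(\theta)$ on $\mathcal V$. Therefore $\theta$ is also $2\xi$-stationary for $\tau\mathcal E-\mathcal K$.

**Step 2: close centers have close columns.** Apply the first-order condition to the matrix obtained by swapping columns $l$ and $m$. It gives

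$$\tau\big\langle(b_l-b_m)\log(b_l/b_m)\big\rangle\le\|z_l-z_m\|^2+2L\xi.$$

By Pinsker's inequality, the average on the left is at least $\langle|b_l-b_m|\rangle^2$. Hence

$$\langle|b_l-b_m|\rangle\le\|z_l-z_m\|/\sqrt\tau+\tau. \tag{16}$$

**Step 3: duplicated columns have small variance.** Say that $l$ has a twin if $\|z_l-z_m\|\le\tau^{3/2}$ for some $m\ne l$. By a volume bound, at most $C\tau^{-3G/2}\le C\tau L$ columns have no twin.

Let $l$ and $m$ be twins, and let $a=\min(b_l,b_m)$ entrywise. By (16), $\langle b_l-a\rangle\le\tau$. Put $\mu=\langle a\tilde v\rangle/\langle a\rangle$. Let $\phi_p$ be the $j$-th coordinate of $\tilde v_p-\mu$, and let $V_j=\langle a\phi^2\rangle$.

Consider the direction that adds $a\odot\phi/M$ to $b_l$ and subtracts it from $b_m$. It preserves the row and column sums. It is feasible with both signs, because $|\phi_p|\le M$. Along this direction,

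$$\mathcal K''\ge\frac{2V_j^2}{LM^2},\qquad\mathcal E''=\frac1{LM^2}\Big\langle a^2\phi^2\Big(\frac1{b_l}+\frac1{b_m}\Big)\Big\rangle\le\frac{2V_j}{LM^2}.$$

The second-order condition gives $V_j^2\le\tau V_j+LM^2\xi$, and so $V_j\le C\tau$. Consequently

$$\mathbb E_\theta\big[\|\tilde v_p-z_l\|^2\mid l\big]\le\big\langle b_l\|\tilde v-\mu\|^2\big\rangle\le\sum_jV_j+M^2\tau\le C\tau.$$

Adding the columns without a twin, we get

$$\mathbb E_\theta\|\tilde v_p-z_l\|^2\le C\tau. \tag{17}$$

**Step 4: the columns are nearly pure.** By Jensen's inequality, (17) also holds with $\bar z_p$ in place of $z_l$. Moreover,

$$v_{g(p)}-(1-\gamma)z_l=(1-\gamma)(\tilde v_p-z_l)+\gamma(\tilde v_p-\bar z_p).$$

Thus $\mathbb E_\theta\|v_{g(p)}-(1-\gamma)z_l\|^2\le C\tau$.

Let $\hat g(l)$ index a point $v_g$ nearest to $(1-\gamma)z_l$. By (5), $\|v_g-v_h\|^2\ge r_0\gamma\Delta/(1+\sigma^2)$ for $g\ne h$. Markov's inequality gives

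$$\mathbb P_\theta\big(\hat g(l)\ne g(p)\big)\le C\tau. \tag{18}$$

For $C_0$ large, the right-hand side is below $\pi_0$, so $\hat g$ is surjective. Let $\theta^*$ be its planted matrix.

**Step 5: the groups are not split.** Put $z_g^*=v_g/(1-\gamma)$ and

$$e_1=\mathbb E_\theta\|z_l-z^*_{\hat g(l)}\|,\qquad e_2=\mathbb E_\theta\|\tilde v_p-z^*_{g(p)}\|.$$

From $z_l=\mathbb E_\theta[\tilde v_p\mid l]$ and (18), we get $e_1\le e_2+C\tau$. From $\tilde v_p-z^*_{g(p)}=\gamma(\bar z_p-z^*_{g(p)})$ and (18), we get $e_2\le\gamma e_1+C\tau$. Since $\gamma<1$, it follows that $e_1\le C\tau$.

Let $\tilde\theta$ be obtained from $\theta$ by averaging the columns that have the same label $\hat g$. By (16),

$$\frac1P\sum_{p,l}|\theta_{pl}-\tilde\theta_{pl}|\le\frac{2e_1}{\sqrt\tau}+\tau\le C\sqrt\tau.$$

Finally, $\frac1P\sum_{p,l}|\tilde\theta_{pl}-\theta^*_{pl}|$ equals twice the probability in (18). This proves (4). $\square$

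### A.4 Proof of Proposition 4.1

Match the features in $P/2$ couples. Consider the partitions that separate every couple, encoded by sign vectors $a$ with $\langle a\rangle=0$. We first show that flipping one couple changes the law of a task by at most $C/T_*$ in squared Hellinger distance.

Stack the two designs into $X\in\mathbb R^{2N\times P}$ and condition on it. Here $\lesssim$ hides fixed powers of $1+\|X\|$, whose moments are bounded. Interpolate linearly between the two sign vectors. Along the path, the response has law $\frac12\mathcal N(0,\Sigma_+)+\frac12\mathcal N(0,\Sigma_-)$, where

$$\Sigma_\pm=\sigma^2I+\tfrac12X\operatorname{diag}(\mathbb 1\pm a(t))X^\top.$$

We have $\dot\Sigma_\pm=\pm E$, where $E=x_px_p^\top-x_qx_q^\top$ and $x_p,x_q$ are the columns of the flipped couple. Put $R=\|X\operatorname{diag}(a(0))X^\top\|_F+\|E\|_F$, so that $\|\Sigma_+-\Sigma_-\|_F\le2R$.

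The scores of the two components are

$$\ell_\pm=\pm\tfrac12\operatorname{tr}[(yy^\top-\Sigma_\pm)M_\pm],\qquad M_\pm=\Sigma_\pm^{-1}E\Sigma_\pm^{-1}.$$

By convexity, the Fisher information of the mixture satisfies $I\lesssim\|E\|_F^2$.

Suppose now that $R\le1$, and let $\Lambda$ be the log-likelihood ratio of the two components. The score of the mixture is

$$\tfrac12(\ell_++\ell_-)+\tfrac12\tanh(\Lambda/2)(\ell_+-\ell_-).$$

Under either component, a centered quadratic form with matrix $M$ has $L^4$ norm $\lesssim\|M\|_F$. Also $\|M_+-M_-\|_F\lesssim R\|E\|_F$. The mean of $\Lambda$ is, up to sign, a Gaussian Kullback–Leibler divergence of size $\lesssim R^2$. It follows that

$$\|\ell_\pm\|_{L^4}\lesssim\|E\|_F,\qquad\|\ell_++\ell_-\|_{L^4}\lesssim R\|E\|_F,\qquad\|\Lambda\|_{L^4}\lesssim R.$$

In all cases, therefore, $I\lesssim\|E\|_F^2\min(1,R^2)$.

For fixed $j$, the $L^j$ norms of $\|E\|_F$ and $R$ are $O(\eta)$ and $O(N/\sqrt P)$ respectively. The second bound holds because the entries of $X\operatorname{diag}(a(0))X^\top$ are centered. The squared Hellinger distance is at most $\sup_tI/4$. Averaging over $X$ bounds it by

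$$C\eta^2\min(1,N^2/P)\le C'/T_*.$$

For $T$ tasks, the total variation distance is thus at most $C\sqrt{T/T_*}$. Draw the signs of the couples independently and uniformly. For two features in different couples, flipping one of these couples reverses the correct decision. Any procedure then errs on this pair with probability at least $\frac12-C\sqrt{T/T_*}$. Such pairs form a fraction $(P-2)/(P-1)$ of all pairs. $\square$

## B Algorithms

We work on the event used in Section A.3. By Theorem 2.2 and Cauchy's estimates for (15), the function $\eta^{-2}(\mathcal U-\mathcal U(\theta^0))$ and its first three derivatives are bounded by $C$ on $\Theta$, with directions measured in $\|\cdot\|_\infty$. Gradients and Hessians are restricted to $\mathcal V$.

### B.1 Proof of Theorem 3.1

We use two published results.

- **[1, Theorem 3.2].** Let $\phi$ be analytic on a Euclidean space, and let $(x_k)$ be bounded. Suppose that, for some $a>0$, $\phi(x_k)-\phi(x_{k+1})\ge a\|\nabla\phi(x_k)\|\,\|x_{k+1}-x_k\|$ for all $k$. Suppose also that $\phi(x_{k+1})=\phi(x_k)$ implies $x_{k+1}=x_k$. Then $(x_k)$ converges.
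- **[8, Theorem 2].** Let a $C^1$ self-map of a Euclidean space have an everywhere invertible Jacobian. The points whose orbits converge to a fixed point where the Jacobian has an eigenvalue of modulus greater than one form a null set.

Since $\mathcal E''[d,d]\ge\|d\|_F^2/P$, we have $|\mathcal J''[d,d]|\le CP\,\mathcal E''[d,d]$. Choose $c$ so that $\varsigma CP\le1/2$.

The map $\theta\mapsto x=\nabla\mathcal E(\theta)$ is an analytic diffeomorphism from the relative interior of $\Theta$ onto $\mathcal V$. In these coordinates, (7) becomes

$$x_{k+1}=x_k-\varsigma\nabla\mathcal J(\theta^{(k)})=(1-\varsigma\tau)x_k-\varsigma\eta^{-2}\nabla\mathcal U(\theta^{(k)}).$$

The last gradient is bounded, so $(x_k)$ is bounded. The iterates therefore stay in a compact convex subset of the relative interior, on which the change of coordinates is bi-Lipschitz.

The Hessian bound and (7) show that each step decreases $\mathcal J$ by at least $1/(2\varsigma)$ times the relative entropy in (7). Hence the decrease is at least a positive multiple of $\|x_{k+1}-x_k\|^2$. Also $\|\nabla\mathcal J(\theta^{(k)})\|=\|x_{k+1}-x_k\|/\varsigma$. The first cited result, applied to $\phi(x)=\mathcal J(\theta(x))$, gives convergence. The limit is a critical point of $\mathcal J$.

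The Jacobian of the iteration is $I-\varsigma\nabla^2\mathcal J(\nabla^2\mathcal E)^{-1}$. Its eigenvalues lie in $[1/2,3/2]$, and one of them exceeds $1$ if $\nabla^2\mathcal J$ has a negative eigenvalue. By the second cited result, the limit is $0$-stationary for almost every starting point. Theorem 2.1 applies. $\square$

### B.2 Proofs of Theorem 3.2 and Corollary 3.1

Let $\mu=1/(2KPL)$ and $\Phi(\theta)=\mathcal J(\theta)-\mu\sum_{p,l}\log(L\theta_{pl})$. Let $c_2>0$ be a small constant.

---

**Algorithm 1** Scaled descent with negative curvature steps

Start from $\theta=\theta^0$ and repeat:

1. Define $\phi(h)=\Phi(\theta+\theta\odot h)$ on the subspace $\{h\mid\theta\odot h\in\mathcal V\}$.
2. If $\|\nabla\phi(0)\|_F>\mu/2$, take $h=-\nabla\phi(0)/\|\nabla\phi(0)\|_F$.
3. Otherwise, if $\nabla^2\phi(0)$ has an eigenvalue below $-\mu$, take a corresponding unit eigenvector $h$ with $\phi'(0)[h]\le0$.
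4. If neither case occurs, return $\theta$. Otherwise set $\theta\leftarrow\theta+c_2\mu\,\theta\odot h$.

---

**Proof of Theorem 3.2.** On $\|h\|_F\le1/2$, the second and third derivatives of $\phi$ are bounded by $C$. For the entropy and the barrier this follows by direct differentiation. So, for $c_2$ small, each step decreases $\Phi$ by at least $c\mu^3$.

By Jensen's inequality, the entropy and the barrier are nonnegative. They vanish at $\theta^0$, so $\Phi\ge\Phi(\theta^0)-C$. The algorithm therefore stops after $O(\mu^{-3})=O(P^3)$ steps.

At termination, some matrix $A$ representing $\mathcal J'(\theta)$ on $\mathcal V$ satisfies $\|\theta\odot A-\mu\mathbb 1\mathbb 1^\top\|_F\le\mu/2$. Its entries are positive, so for every $\theta'\in\Theta$,

$$\mathcal J'(\theta)[\theta'-\theta]\ge-\sum_{p,l}\theta_{pl}A_{pl}\ge-2\mu PL=-1/K.$$

If $\theta\pm d\in\Theta$, then $d=\theta\odot h$ with $\|h\|_\infty\le1$. Hence

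$$\mathcal J''(\theta)[d,d]=\phi''(0)[h,h]-\mu\|h\|_F^2\ge-2\mu PL=-1/K.$$

The output is $(1/K)$-stationary, and Theorem 2.1 applies. $\square$

**Proof of Corollary 3.1.** Stop any run that exceeds the iteration bound or meets an undefined derivative, and let it answer arbitrarily. By Remark 2.2, the expected fraction of ordered pairs misjudged in one run is at most $4C_0\sqrt\tau+\delta$.

Because of the random relabeling, the error probability of a pair is invariant under permutations within the true groups. Each orbit of ordered pairs of distinct features has at least $\pi_0^2P^2/2$ elements. So each pair is misjudged with probability at most $1/3$. By Hoeffding's inequality, the majority errs on a given pair with probability at most $P^{-3}$. A union bound over the pairs concludes the proof. $\square$
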